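# The Order of the Fortet–Mourier Metric Required by Two-stage Stochastic Linear Programs with Full Random Recourse

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider two-stage stochastic linear programs with an $r\times m$ recourse matrix whose data depend affinely on $s$ random parameters. The first stage set is a polytope, the support is a polyhedron, and every second stage problem has positive distance to ill-posedness. Under additional lower bounds on this distance, Jiang and Chen obtained stability estimates with Fortet–Mourier metrics of order at most six. We show that no additional bound is needed for Lipschitz stability of the optimal value in some finite order, and we estimate the worst-case order from both sides. For $m>r\ge2$ it lies between $\frac12(1+b/(64a))^a$ and $(Cb/a)^a$, where $a\le b$ are the two smallest of $r-1,m,s$ and $C$ is an absolute constant. Thus it is $\Theta(r^s)$ for fixed $s$ and $\Theta(\min\{m,s\}^{r-1})$ for fixed $r$. On box supports, we determine it up to a factor exponential in $s$ from the ranks of the coefficient matrices. There the worst-case order is linear in $s$ for rank one and exponential for rank two. Finally, we construct programs with independent Student distributed parameters whose SAA convergence exponent is exponentially small in the dimension.

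**KEYWORDS**

stochastic programming; full random recourse; distance to ill-posedness; Fortet–Mourier metric; lower bounds; empirical approximation

## 1. Introduction

The distribution in a stochastic program with recourse is usually estimated, truncated or sampled before the program is solved. Quantitative stability theory justifies this replacement by bounding the error with a probability metric, most often a Fortet–Mourier metric $\zeta_p$. The order $p$ is the number of moments that the distributions must have and that the approximation must control. This paper asks how large $p$ has to be when the recourse matrix is random.

The model is

$$v(P):=\inf_{x\in X}\mathbb E_P[f(x,\xi)],\tag{1}$$

where

$$f(x,\xi):=\langle c,x\rangle+\Phi(x,\xi)\tag{2}$$

and

$$\Phi(x,\xi):=\inf\{\langle q(\xi),y\rangle: W(\xi)y+T(\xi)x=h(\xi),\ y\in\mathbb R^m_+\}.\tag{3}$$

Here $P$ is a probability measure on $\Xi\subseteq\mathbb R^s$ and $W(\xi)=W_0+\sum_{k=1}^s\xi_kW_k$ is an $r\times m$ matrix. The mappings $T,h,q$ are also affine, with coefficients $T_k,h_k,q_k$.

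For fixed recourse, Rachev and Römisch showed in [1] that, under standard feasibility conditions, the order two suffices in every dimension. Römisch and Wets treated random recourse in [2] with a problem-dependent distance and discussed how Fortet–Mourier metrics can be associated with such models. Han and Chen obtained Fortet–Mourier estimates in [3] for bounded second stage feasible sets.

The closest work is that of Jiang and Chen [4]. They assume that the distance $\kappa$ from the data of (3) to primal or dual infeasibility is positive, a notion of well-posedness due to Renegar [5]. If $\kappa$ is bounded away from zero on a convex support, they obtain Lipschitz stability in $\zeta_5$. If $\kappa\ge1/\|\xi\|$ for large $\xi$, they obtain Hölder estimates under six moments. They also observe that a bound $\kappa\ge\|\xi\|^{-\gamma}$ could be assumed instead.

This leaves open whether such a decay condition is needed, and what order is required without it. We answer both questions for a polytope $X$ and a polyhedron $\Xi$. Some exponent $\gamma$ always exists, and the optimal value is Lipschitz in some $\zeta_p$ (Theorem 3.3). However, no fixed order suffices. For $m>r\ge2$, the worst-case order $p^*(r,m,s)$ of well-posed programs satisfies

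$$\frac12\Big(1+\frac{b}{64a}\Big)^a\le p^*(r,m,s)\le\Big(\frac{Cb}{a}\Big)^a,\tag{4}$$

where $a\le b$ are the two smallest of $r-1,m,s$ and $C$ is absolute (Theorem 3.7). In particular, the order is unbounded already for programs with two second stage equations.

When $\Xi$ is a box, the order can also be estimated from the way each parameter enters the data. Let $\rho=(\rho_1,\dots,\rho_s)$ consist of positive integers with

$$\operatorname{rank}\begin{pmatrix}W_k&T_k&h_k\\ q_k^T&0&0\end{pmatrix}\le\rho_k.\tag{5}$$

Let $s_1$ be the number of indices with $\rho_k=1$, let $s_2=s-s_1$, and put

$$\Pi(\rho):=\max\{1,s_1\}\,\rho_1\cdots\rho_s .$$

The worst-case order over all $r$ and $m$ lies between $\Pi(\rho)$ and $21\cdot4^{s_2}\Pi(\rho)$, and some exponential factor in the upper bound is necessary (Theorem 3.8). We also show that the sample average approximation (SAA) of a well-posed program can converge very slowly on an unbounded support (Theorem 4.2).

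The upper bounds are effective Łojasiewicz inequalities. General results of this type are due to Kollár [6] and to Basu and Mohammad-Nezhad [7], and Dinh and Pham [8] treated smallest singular values. Applied directly to the present systems, the general bounds are exponential in $r+s$, whereas (4) is polynomial in $b$ for fixed $a$. We follow Kollár's strategy of counting critical points and combine it with multilinear Bézout bounds, which were used for linear matrices in [9]. The lower bounds adapt the chain of powers of Masser and Philippon, see [10] and [6, Example 1]. We realize this chain once in the random parameters and once in the dual variables, which gives the two regimes of (4).

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf 1$ for the all-ones vector. A box is a product of closed, possibly unbounded, intervals. $\mathcal P_p(\Xi)$ is the set of probability measures on $\Xi$ with finite $p$-th moment. Unless called absolute, positive constants $C,\delta$ may depend on the problem and change between occurrences.

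Section 2 collects the deterministic tools. Section 3 proves the upper and lower bounds on the order. Section 4 concerns the empirical approximation, and Section 5 lists the remaining questions.

## 2. Prerequisites from parametric linear programs and bilinear systems

For $\Upsilon=(W,h,q)$, consider the dual pair

$$\min\{q^Ty:Wy=h,\ y\ge0\},\qquad \max\{h^Tz:W^Tz\le q\}.$$

Let $\|\Upsilon\|=\max\{\|W\|,\|h\|,\|q\|\}$, and let $\kappa(\Upsilon)$ be the distance from $\Upsilon$ to the data for which at least one of the two problems is infeasible. Define

$$\mu_{pri}(\Upsilon)=\min_{\|z\|_1=1}\max\{(W^Tz)_1,\dots,(W^Tz)_m,-h^Tz\},$$

$$\mu_{dual}(\Upsilon)=\min_{y\ge0,\ \|y\|_1=1}\max\{\|Wy\|_\infty,\ q^Ty\},$$

and $\mu=\min\{\mu_{pri},\mu_{dual}\}$. The first lemma is a variant of the estimates in [4,5].

**Lemma 2.1.** *We have $\kappa(\Upsilon)>0$ if and only if $\mu(\Upsilon)>0$. In this case $\kappa(\Upsilon)\ge\mu(\Upsilon)$, and all primal and dual optimal solutions have norm at most $(\|\Upsilon\|/\mu(\Upsilon))^2$.*

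*Proof.* By Farkas' lemma, $\mu>0$ makes both problems feasible. Since $\mu$ is 1-Lipschitz, $\kappa\ge\mu$. If $\mu_{pri}\le0$ with minimizer $z$, replacing $h$ by $h+\varepsilon z$ makes the primal infeasible for every $\varepsilon>0$. If $\mu_{dual}\le0$ with minimizer $y$, replacing $q$ by $q-\varepsilon y$ makes the dual infeasible. Hence $\mu\le0$ implies $\kappa=0$.

Now let $\mu>0$ and $M=\|\Upsilon\|\ge\mu$. Let $y,z$ be optimal, with value $\vartheta$. By definition,

$$\mu\|y\|\le\max\{M,\vartheta\},\qquad \mu\|z\|\le\max\{M,-\vartheta\}.$$

One of $y,z$ therefore has norm at most $M/\mu$. Since $\vartheta=q^Ty=h^Tz$, we get $|\vartheta|\le M^2/\mu$. Substituting this proves the claim. □

To estimate the decay of $\mu$, we need three standard facts.

- **(F1)** A polynomial map $G:\mathbb C^n\to\mathbb C^n$ has a finite generic fibre, whose cardinality we denote by $\deg G$. It is zero if the components of $G$ are algebraically dependent. Otherwise it is the degree of the field extension $\mathbb C(u_1,\dots,u_n)/\mathbb C(G)$ [11, Lecture 7].
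- **(F2)** Divide the unknowns of a square polynomial system into groups of sizes $n_i$, and let equation $j$ have degree at most $d_{ji}$ in group $i$. The number of isolated complex solutions is at most the coefficient of $\prod_it_i^{n_i}$ in $\prod_j\sum_id_{ji}t_i$ [12].
- **(F3)** If an intersection of complex varieties is finite, its cardinality is at most the product of their degrees [13]. The $2\times n$ matrices of rank at most one form a variety of degree $n$ [11, Lecture 18].

Let $\Lambda\subseteq\mathbb R^n$ be a nonempty polyhedron and $g=(g_1,\dots,g_l)$ a real polynomial map. For each nonempty face $F$ of $\Lambda$, parametrize its affine hull bijectively by $w=w_F+E_Fu$. For $J\subseteq\{1,\dots,l\}$, let $G_{F,J}$ be the gradient of

$$\mathcal L(u,\lambda)=\sum_{j\in J}\lambda_jg_j(w_F+E_Fu),$$

regarded as a self-map of $\mathbb C^{\dim F+|J|}$. The next lemma is a form of the argument in [6] that preserves the structure of $g$.

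**Lemma 2.2.** *Suppose that $\ell^Tw\ge\max\{0,\sigma\|w\|-C\}$ on $\Lambda$ for some $\ell\in\mathbb R^n$ and $\sigma>0$. Suppose also that $\max_jg_j>0$ on $\Lambda$, and that $\deg G_{F,J}\le D$ for all $F,J$, where $D\ge1$. Then*

$$\max_jg_j(w)\ge\delta(1+\ell^Tw)^{-D}\qquad(w\in\Lambda).$$

*Proof.* For $\beta\in\mathbb R^l$ and $\|\omega-\ell\|\le\sigma/2$, put

$$V(\beta,\omega)=\inf\{\omega^Tw:w\in\Lambda,\ g(w)\le\beta\}.$$

Call $\beta$ feasible if the constraint set is nonempty. The objectives are uniformly coercive on $\Lambda$. Hence, for feasible $\beta$, the infimum is attained and

$$\beta^i\ge\beta,\quad(\beta^i,\omega^i)\to(\beta,\omega)\quad\Longrightarrow\quad V(\beta^i,\omega^i)\to V(\beta,\omega).\tag{6}$$

We first find polynomial equations for $V$. Fix $F,J$ and let $\psi=u^T\nabla_u\mathcal L$. By (F1), there is a nonzero polynomial $H$, of degree at most $D$ in its last variable, with $H(G_{F,J},\psi)\equiv0$. Then

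$$H_{F,J}(\beta,\omega,V):=H(E_F^T\omega,\ \beta_J,\ V-\omega^Tw_F)$$

is also nonzero, because the linear substitution is onto.

By Sard's theorem, for almost every $\beta$ and all $F,J$, the vector $\beta_J$ is a regular value of $g_J$ on the affine hull of $F$. Take such a feasible $\beta$ and a minimizer $w=w_F+E_Fu$, where $F$ contains $w$ in its relative interior. Let $J$ be the set of active constraints $g_j(w)=\beta_j$. The Lagrange rule gives $\lambda$ with $G_{F,J}(u,\lambda)=(E_F^T\omega,\beta_J)$, and then $\psi(u,\lambda)=V(\beta,\omega)-\omega^Tw_F$. Consequently,

$$\prod_{F,J}H_{F,J}(\beta,\omega,V(\beta,\omega))=0.\tag{7}$$

By (6), this identity extends to every feasible $\beta$.

Next we specialize to $\beta=\varepsilon\mathbf 1$ and $\omega=\ell$. Choose $(\beta^i,\omega^i)\to(0,\ell)$ with $\beta^i\ge0$ such that no $H_{F,J}(\beta^i,\omega^i,\cdot)$ vanishes identically. Scale each polynomial

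$$(\varepsilon,V)\mapsto H_{F,J}(\varepsilon\mathbf 1+\beta^i,\omega^i,V)$$

so that its coefficient vector has norm one. Along a subsequence, these polynomials converge to nonzero polynomials $\bar H_{F,J}$ of degree at most $D$ in $V$. Write $R(\varepsilon)=V(\varepsilon\mathbf 1,\ell)$. By (6) and (7), whenever $\varepsilon\mathbf 1$ is feasible, some $\bar H_{F,J}$ vanishes at $(\varepsilon,R(\varepsilon))$. Such $\varepsilon$ are positive, so we may divide by powers of $\varepsilon$ and assume $\bar H_{F,J}(0,\cdot)\not\equiv0$.

There is now $R_0\ge1$ such that, for $V\ge R_0$, $0<\varepsilon\le1$ and all $F,J$,

$$|\bar H_{F,J}(0,V)|\ge\delta,\qquad|\bar H_{F,J}(\varepsilon,V)-\bar H_{F,J}(0,V)|\le C\varepsilon V^D.$$

Choose $\varepsilon_0\in(0,1]$ with $\max_jg_j\ge\varepsilon_0$ on the compact set $\{w\in\Lambda:\ell^Tw\le R_0\}$. If $w\in\Lambda$ and $\varepsilon=\max_jg_j(w)<\varepsilon_0$, then $\ell^Tw\ge R(\varepsilon)>R_0$. The last display gives $\varepsilon R(\varepsilon)^D\ge\delta/C$. This proves the assertion for such $w$, and it is immediate for all others. □

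**Proposition 2.3.** *Let $B(\xi)=B_0+\sum_{k=1}^s\xi_kB_k$ have $l$ rows, let $Z$ be a nonempty polytope, and suppose that*

$$\varphi(\xi):=\min_{z\in Z}\max_j(B(\xi)z)_j$$

*is positive on a polyhedron $\Xi$. Then $\varphi(\xi)\ge\delta(1+\|\xi\|)^{-D}$ on $\Xi$ in each of the following cases:*

*(i) $D=(17b/a)^a$, where $1\le a\le b$ are integers and two of the numbers $\dim Z,s,l$ are at most $a$ and $b$, respectively;*

*(ii) $D=4^{s_2+1}\Pi(\rho)$, where $\Xi$ is a box and $\operatorname{rank}B_k\le\rho_k$.*

*Proof.* After subdividing, we may assume that $\Xi$ lies in an orthant. We apply Lemma 2.2 with $\Lambda=\Xi\times Z$, $g=B(\xi)z$ and the linear function $\|\xi\|_1$. Each face has the form $F'\times F''$. The function $\mathcal L$ is affine in each of three groups of variables, of sizes $\dim F'$, $\dim F''$ and $|J|$.

(i) Order these sizes as $n_1\le n_2\le n_3$, so that $n_1\le a$ and $n_2\le b$. A partial derivative of $\mathcal L$ does not involve its own group. By (F2), $\deg G_{F,J}$ is at most the coefficient of $t_1^{n_1}t_2^{n_2}t_3^{n_3}$ in

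$$(t_2+t_3)^{n_1}(t_1+t_3)^{n_2}(t_1+t_2)^{n_3}.$$

This coefficient is zero unless $n_3\le n_1+n_2$. A contributing term is determined by its choices in the first $n_1$ factors and by the $n_1$ factors that supply $t_1$. Therefore

$$\deg G_{F,J}\le2^{n_1}\binom{n_1+2n_2}{n_1}\le2^a\binom{a+2b}{a}\le\Big(\frac{6eb}{a}\Big)^a\le\Big(\frac{17b}a\Big)^a.$$

(ii) We first obtain the exponent $\prod_k4\rho_k$. The face $F'$ fixes some coordinates and leaves those in a set $I$ free. Write $z=z_{F''}+Eu$, and let a subscript $J$ select rows. A fibre of $G_{F,J}$ is given by

$$B(\xi)_Jz=\beta,\qquad E^TB(\xi)_J^T\lambda=\omega,\qquad\lambda^T(B_k)_Jz=\omega'_k\quad(k\in I).\tag{8}$$

We take a generic fibre, so it is finite and all $\omega'_k\ne0$. Factor $(B_k)_J=U_kV_k^T$ with $\rho_k$ columns in each factor, and introduce

$$\pi_k=(V_k^Tz,\ U_k^T\lambda)\in\mathbb C^{2\rho_k},\qquad\pi'_k=\xi_k\pi_k .$$

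In the unknowns $(u,\lambda,\pi,\pi')$, the definition of $\pi_k$ and the first two equations of (8) are affine. For each $k\in I$ two conditions remain: the last equation of (8), which is quadratic in $\pi_k$, and $\operatorname{rank}(\pi_k,\pi_k')\le1$. Since $\omega'_k\ne0$ forces $\pi_k\ne0$, the solutions of the new system correspond bijectively to those of (8). By (F3), there are at most $\prod_k(2\cdot2\rho_k)$ of them.

It remains to merge the parameters with $\rho_k=1$, if there are any. After translation and reflection, each of them ranges over $[0,\sigma_k]$ or $[0,\infty)$. Write $B_k=U_kV_k^T$ with vectors $U_k,V_k$. By subdividing $Z$ and changing the signs of both vectors, we may assume $V_k^Tz\ge0$ on $Z$.

Enlarge the polytope $Z$ by variables $t_k$ with $0\le t_k\le V_k^Tz$. Replace $\xi_kB_kz$ by $\sigma_kt_kU_k$ in the bounded case and by $Rt_kU_k$ in the unbounded case, where $R\ge0$ is a single new parameter. The resulting function $\tilde\varphi$ is the minimum of $\varphi$ over the merged parameters, with the unbounded ones restricted to $[0,R]$. It is therefore positive, and it is at most $\varphi(\xi)$ when $R=\|\xi\|$. The coefficient of $R$ has rank at most $s_1$. The first step, applied to $\tilde\varphi$, gives the exponent $4s_1\prod_{\rho_k\ge2}4\rho_k=4^{s_2+1}\Pi(\rho)$. □

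The last lemma of this section serves only to show that an exponential factor is needed in (ii). It uses the classical Padé approximants to the cube root, see [14]. The relevance of highly singular curves to real Łojasiewicz exponents was noted in [6, Remark 5], and related curves are studied in [15].

**Lemma 2.4.** *Let $d$ be a positive multiple of 3. There are $\delta>0$ and a real polynomial $G(\eta,t)$, of degree at most $d$ in each variable, such that $G\ne0$ for $0<|\eta|\le\delta$, $|t-1|\le\delta$, and*

$$\min_{|t-1|\le\delta}|G(\eta,t)|=O\big(|\eta|^{4d(d-1)/3}\big)\qquad(\eta\to0).$$

*Proof.* By Descartes' rule, a nonzero real polynomial with at most $k$ monomials has order less than $k$ at $1$. Put $n=2d-2$ and list the exponents $0,1,3,4,6,\dots$ not congruent to 2 modulo 3. For $i=0,1$, linear algebra gives a nonzero polynomial

$$\Delta_i(\tau)=\alpha_i(\tau^3)-\tau\beta_i(\tau^3)$$

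that uses only the first $n+i+1$ exponents and has order at least $n+i$ at $1$. Its order is then exactly $n+i$. The degrees of $\alpha_i,\beta_i$ are at most $d-1$.

The common value $\alpha_i(1)=\beta_i(1)$ is nonzero. Otherwise $\Delta_i/(\tau^3-1)$ would have at most $n+i-1$ monomials and order $n+i-1$. We normalize this value to one.

Moreover, $\alpha_1'(1)\ne\alpha_0'(1)$. Indeed, $\Delta_1-\Delta_0$ has order $n\ge4$, so equality would make both $\alpha_1-\alpha_0$ and $\beta_1-\beta_0$ divisible by $(t-1)^2$. Then $(\Delta_1-\Delta_0)/(\tau^3-1)^2$ would have at most $n-2$ monomials and order $n-2$.

Let $\alpha=\alpha_1(t)-u\alpha_0(t)$ and $\beta=\beta_1(t)-u\beta_0(t)$. With $t=\tau^3$,

$$\alpha^3-t\beta^3=(\Delta_1-u\Delta_0)(\alpha^2+\tau\alpha\beta+\tau^2\beta^2).$$

Hence $F(u,t)=(\alpha^3-t\beta^3)/(t-1)^n$ is a polynomial. Its degree is at most 3 in $u$ and at most $3d-2-n=d$ in $t$. Near $(u,t)=(1,1)$, the quotient $(\Delta_1-u\Delta_0)/(t-1)^n$ is analytic and nonzero. Thus $|F|$ lies between two positive multiples of $\alpha^2+\beta^2$ there.

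The polynomial

$$\alpha_0\beta-\beta_0\alpha=\Delta_0\beta_1-\Delta_1\beta_0\tag{9}$$

does not depend on $u$ and has order exactly $n$ at $t=1$. Near $(1,1)$, the equation $F=0$ therefore forces $t=1$, and then $u=1$.

Since $(\alpha_1/\alpha_0)'(1)\ne0$, for each $u$ near 1 there is $t=1+O(|u-1|)$ with $\alpha=0$. At this point (9) gives $\beta=O(|u-1|^n)$, so $F=O(|u-1|^{2n})$. We take $G(\eta,t)=F(1+\eta^{d/3},t)$. □

## 3. The order of stability of programs with full random recourse

For $p\ge1$, the Fortet–Mourier metric $\zeta_p(P,Q)$ is the supremum of $|\mathbb E_Pg-\mathbb E_Qg|$ over the functions $g$ on $\Xi$ satisfying

$$|g(\xi)-g(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}^{p-1}\|\xi-\xi'\|.$$

Put $h_x(\xi)=h(\xi)-T(\xi)x$ and $\Upsilon(x,\xi)=(W(\xi),h_x(\xi),q(\xi))$.

**Assumption 3.1.** $X$ is a nonempty polytope, $\Xi$ is a nonempty polyhedron, $W,T,h,q$ are affine, and $\kappa(\Upsilon(x,\xi))>0$ on $X\times\Xi$.

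Apart from polyhedrality, this is Assumption 3.2 of [4] with a compact $X$. Their decay condition, Assumption 3.5, is not imposed.

**Definition 3.2.** The *critical order* of a program is the infimum of those $p\ge1$ for which $v$ is finite on $\mathcal P_p(\Xi)$ and, for some $L$,

$$|v(P)-v(Q)|\le L\zeta_p(P,Q)\qquad(P,Q\in\mathcal P_p(\Xi)).\tag{10}$$

We denote by $p^*(r,m,s)$ its supremum over the programs of these dimensions that satisfy Assumption 3.1. We denote by $p^*_{box}(\rho)$ its supremum over the programs of any size that satisfy Assumption 3.1 and (5) on a box.

**Theorem 3.3.** *Let Assumption 3.1 hold, and choose $D$ in either of the following ways:*

*(i) $D=(29^3b/a)^a$, if $m>r\ge2$ and $a\le b$ are the two smallest of $r-1,m,s$;*

*(ii) $D=4^{s_2+1}\Pi(\rho)$, if $\Xi$ is a box and (5) holds.*

*Then $\kappa(\Upsilon(x,\xi))\ge\delta(1+\|\xi\|)^{-D}$ on $X\times\Xi$, and (10) holds with $p=4D+5$. Moreover, for $P,Q\in\mathcal P_p(\Xi)$, optimal solutions under $Q$ exist and are $2L\zeta_p(P,Q)$-optimal under $P$.*

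*Proof.* For each $z$, the affine function $-h_x(\xi)^Tz$ attains its minimum over $X$ at a vertex. It therefore suffices to bound $\mu_{pri}$ at the finitely many vertices of $X$. For a fixed vertex, $\mu_{pri}$ is a minimum of functions $\varphi$ as in Proposition 2.3, one for each facet $Z$ of the $\ell_1$-ball. These have $\dim Z=r-1$ and $l=m+1$.

By Carathéodory's theorem in $\mathbb R^{r+1}$, the minimum defining $\mu_{dual}$ may be restricted to vectors with at most $r+2$ nonzero entries. So $\mu_{dual}$ is a finite minimum of functions $\varphi$ with $\dim Z\le r+1$ and $l=2r+1$, the rows being those of $W,-W,q^T$. All these functions are positive by Lemma 2.1.

In case (i), note that $\{a,b\}=\{r-1,\min\{m,s\}\}$. For $\mu_{pri}$ we apply Proposition 2.3(i) with the pair $(a,2b)$. For $\mu_{dual}$ we use $(3a,5a)$ if $a=r-1$. Otherwise $a=s$ and $b=r-1$, and we use $(a,5b)$. Each resulting exponent is at most $D$. In case (ii), all coefficients of $\xi_k$ have rank at most $\rho_k$, and Proposition 2.3(ii) applies. In both cases,

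$$\kappa\ge\mu\ge\delta(1+\|\xi\|)^{-D}.$$

By Lemma 2.1, second stage optimal solutions have norm at most $C(1+\|\xi\|)^{2D+2}$. Let $z$ be dual optimal at $(x,\xi)$ and $y'$ primal optimal at $(x',\xi')$. Since $(q(\xi)-W(\xi)^Tz)^Ty'\ge0$ and $W(\xi')y'=h_{x'}(\xi')$,

$$\Phi(x,\xi)-\Phi(x',\xi')\le(q(\xi)-q(\xi'))^Ty'+z^T\big[h_x(\xi)-h_{x'}(\xi')-(W(\xi)-W(\xi'))y'\big].$$

Interchanging the two points gives

$$|f(x,\xi)-f(x',\xi')|\le L\max\{1,\|\xi\|,\|\xi'\|\}^{4D+4}\big(\|\xi-\xi'\|+\|x-x'\|\big).$$

Thus the expected costs under $P,Q\in\mathcal P_p(\Xi)$ are finite and continuous on $X$, and they differ uniformly by at most $L\zeta_p(P,Q)$. All assertions follow. □

**Remark 1.** Convexity of $\Xi$ cannot replace polyhedrality. The problem $\min\{y:\xi_1y=1,\ y\ge0\}$ is well-posed on $\{\xi_1\ge e^{-\xi_2}\}$, but its value grows exponentially.

We turn to lower bounds. Index the columns of an affine matrix $B(\xi)$ from zero. We say that $B$ *has decay $\gamma$* on a box $\Xi$ if $B(\xi)$ is injective for every $\xi\in\Xi$ and, for all large $R$, there are $\xi^R\in\Xi$ and $z^R$ with

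$$\|\xi^R\|=O(R),\qquad z^R_0=1,\qquad\|B(\xi^R)z^R\|=O(R^{-\gamma}).$$

**Lemma 3.4.** *Let the $l\times n$ matrix $B$ have decay $\gamma$, and put*

$$W=(B^T,\ -B^T\mathbf 1),\quad q=\mathbf 1,\quad h=(1,0,\dots,0)^T,\quad T=0,\quad X=\{0\}.$$

*(i) This program satisfies Assumption 3.1 and has complete recourse on $\Xi$. Moreover, $\operatorname{rank}W_k=\operatorname{rank}B_k$.*

*(ii) For $1\le p<\gamma$, the function $v$ is unbounded in every $\zeta_p$-neighbourhood of every $P\in\mathcal P_p(\Xi)$.*

*(iii) If $B$ has at most $s$ parameters, then $p^*(r,m,s)\ge\gamma$ whenever $r=n$ and $m>l$, and also whenever $m>r\ge l+n$.*

*Proof.* (i) If $W^Tz\le0$, then $Bz\le0$ and $\mathbf 1^TBz\ge0$. Hence $Bz=0$ and $z=0$. The columns of $W$ therefore positively span $\mathbb R^n$, and $\mu_{pri}>0$. Also $\mu_{dual}\ge1$. The statement about ranks is clear.

(ii) The vector $\delta R^\gamma z^R$ is dual feasible at $\xi^R$, so $\Phi(0,\xi^R)\ge\delta R^\gamma$. Let $Q_R$ be the mixture of $P$ and the point mass at $\xi^R$, with weight $t=R^{-(p+\gamma)/2}$ on the latter. Then $\zeta_p(P,Q_R)=O(tR^p)\to0$. Since $\Phi\ge0$, we have $v(Q_R)\ge\delta tR^\gamma\to\infty$.

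(iii) Unused parameters, zero rows and identity diagonal blocks can be added to $B$ without changing its decay. This settles the first case. For the second, use the square matrix

$$\begin{pmatrix}0&B^T\\ B&I\end{pmatrix}$$

of order $l+n$. It is injective, since a kernel vector $(z,w)$ satisfies $w=-Bz$ and $B^TBz=0$. The vectors $(z^R,0)$ show that it has decay $\gamma$. □

**Remark 2.** Large critical orders also occur with bounded costs. In Lemma 3.4, multiply $h$ by a new parameter $\theta\in\mathbb R$ and append the column $\theta h$ to $W$, with cost one. Assumption 3.1 still holds, and the recourse cost now lies in $[0,1]$. At $\xi^R$ it equals 0 for $\theta=0$. It equals 1 when $\theta$ is the reciprocal of the original cost, because the original dual optimal solution remains feasible. This reciprocal is $O(R^{-\gamma})$, so (10) for point masses forces $p\ge\gamma+1$.

We specify the matrices $B$ through the equations $B(\xi)z=0$. The first construction stores successive powers in the random parameters.

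**Lemma 3.5.** *Let $\theta_1,\dots,\theta_j$ be a nonempty list of parameters ranging over $\mathbb R$, with repetitions allowed. For $1\le i\le I$, where $I\ge0$, let $G_i(\eta_i,t_i)$ be a polynomial in further distinct parameters. Here $\eta_i$ ranges over a closed interval with $0$ in its interior, and $t_i$ ranges over a compact interval or is absent. Suppose that $G_i\ne0$ whenever $\eta_i\ne0$, and that $\min_{t_i}|G_i|=O(|\eta_i|^{\gamma_i})$ as $\eta_i\to0$, with $\gamma_i>0$.*

*Then there is a matrix with decay $j\gamma_1\cdots\gamma_I$. The coefficient of a listed parameter has rank at most its multiplicity in the list. Those of $\eta_i,t_i$ have ranks at most the corresponding degrees of $G_i$.*

*In particular, for all positive integers $d,n$ there is a matrix with decay $d^n$ on $\mathbb R^n$ that has $(d+1)n$ rows and $dn+1$ columns.*

*Proof.* Begin with the equations $z_{k-1}=\theta_kz_k$ for $1\le k\le j$, and set $w_0:=z_j$.

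For $i=1,\dots,I$, write $G_i=\sum c_{kk'}\eta_i^kt_i^{k'}$, with degrees $d$ and $d'$. Introduce new unknowns $u_1,\dots,u_d,u'_1,\dots,u'_{d'}$, and abbreviate $u_0:=z_0$, $u'_0:=0$ and $L_{k'}:=\sum_kc_{kk'}u_k$. Impose

$$u_1=w_{i-1},\qquad u_k=\eta_iu_{k-1}\ \ (1\le k\le d),\qquad u'_k=t_i(u'_{k-1}+L_{d'-k+1})\ \ (1\le k\le d').$$

Define the linear form $w_i:=u'_{d'}+L_0$. Finally, impose $w_I=0$. The rank bounds follow by counting the equations in which each parameter occurs.

The equations make all $u_k,u_k'$ multiples of $z_0$, and give $w_{i-1}=\eta_iz_0$ and $w_i=G_iz_0$. If $z_0=0$, then $z_j=w_0=0$, and all unknowns vanish. If $z_0\ne0$, then $w_0,\eta_1,w_1,\dots,w_I$ are successively nonzero, contrary to the last equation. So the matrix is injective.

Now give every listed parameter the value $R$, and put $z_k=R^{-k}$. Successively choose $\eta_i=w_{i-1}$ and a minimizer $t_i$ of $|G_i(\eta_i,\cdot)|$. These choices are admissible for large $R$. All equations except the last hold, and $w_I=O(R^{-j\gamma_1\cdots\gamma_I})$.

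For the final assertion, list one parameter $d$ times and take $G_i=\eta_i^d$ for $1\le i<n$. □

The second construction stores the successive powers in the dual variables. It yields large orders with few second stage equations.

**Lemma 3.6.** *For integers $n\ge1$ and $d\ge2$, there is a matrix with decay $d^n$ on $\mathbb R^{n(d-1)+1}$ that has $nd+1$ rows and $n+1$ columns.*

*Proof.* The unknowns are $z_0,\dots,z_n$, and we put $z_{n+1}:=0$. Impose $z_0=\xi_0z_1$ and, for $1\le i\le n$,

$$z_i=\xi_{i,1}z_0,\qquad\xi_{i,k}z_i=\xi_{i,k+1}z_0\ \ (1\le k\le d-2),\qquad\xi_{i,d-1}z_i=z_{i+1}.$$

If $z_0=0$, then $z=0$. If $z_0=1$, then $z_1\ne0$, $\xi_{i,k}=z_i^k$ and $z_{i+1}=z_i^d$, which contradicts $z_{n+1}=0$. Hence the matrix is injective.

The choice $z_0=1$, $\xi_0=R$, $z_i=R^{-d^{i-1}}$ for $1\le i\le n$, and $\xi_{i,k}=z_i^k$ satisfies every equation except the last. Its residual is $R^{-d^n}$. □

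We can now prove the main results.

**Theorem 3.7.** *Let $m>r\ge2$ and $s\ge1$, and let $a\le b$ be the two smallest of $r-1,m,s$. Then, for an absolute constant $C$,*

$$\frac12\Big(1+\frac b{64a}\Big)^a\le p^*(r,m,s)\le\Big(\frac{Cb}a\Big)^a.$$

*The lower bound holds already for programs with $\Xi=\mathbb R^s$, complete recourse and deterministic $q,h,T$.*

*Proof.* The upper bound follows from Theorem 3.3(i), since $4D+5\le9D$.

For the lower bound, suppose first that $b\ge8a$. Put $d=\lfloor b/(4a)\rfloor$, so that

$$d\ge\max\{2,\ b/(8a)\}\ge1+b/(16a).$$

If $a=r-1$, then $b=\min\{m,s\}$. Lemma 3.6 with $n=a$ gives a matrix with $r$ columns. Its numbers of rows and of parameters are at most $ad+1\le b/4+1<b$. Hence $p^*(r,m,s)\ge d^a$ by Lemma 3.4(iii).

Otherwise $a=s$ and $b=r-1$. Use the last assertion of Lemma 3.5 with $n=a$. The numbers of rows and columns add up to $(2d+1)a+1\le5b/8+1\le r$. Again $p^*(r,m,s)\ge d^a$.

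Finally, suppose that $b<8a$. Use Lemma 3.5 with $d=2$ and $n=\lfloor a/5\rfloor$. Since $5n+1\le r$ and $n\le s$, we obtain $p^*(r,m,s)\ge2^n$, which is trivially true also for $n=0$. Now

$$2^n\ge\tfrac12\,2^{a/5}\ge\tfrac12(9/8)^a\ge\tfrac12\big(1+b/(64a)\big)^a.\qquad\square$$

**Remark 3.** For $m>r\ge2$, the worst-case order is thus $\Theta(r^s)$ for fixed $s$, and $\Theta(\min\{m,s\}^{r-1})$ for fixed $r$. It is $2^{\Theta(r)}$ when $s$ is proportional to $r$. By Lemma 3.4(ii), the lower bounds also exclude Hölder estimates in $\zeta_p$, and every other modulus of continuity.

**Theorem 3.8.** *(i) For all positive integers $\rho_1,\dots,\rho_s$,*

$$\Pi(\rho)\le p^*_{box}(\rho)\le21\cdot4^{s_2}\,\Pi(\rho).$$

*(ii) If $s$ is odd and every $\rho_k$ equals the same multiple $d$ of 3, then*

$$p^*_{box}(\rho)\ge\Big(\frac43\Big(1-\frac1d\Big)\Big)^{(s-1)/2}\Pi(\rho).$$

*Proof.* (i) The upper bound follows from Theorem 3.3(ii). For the lower bound, apply Lemma 3.5 as follows. If $s_1\ge1$, list each parameter with $\rho_k=1$ once. If $s_1=0$, list $\xi_1$ exactly $\rho_1$ times. For every remaining parameter use the polynomial $\xi_k^{\rho_k}$. The resulting matrix has decay $\Pi(\rho)$ and the required ranks, so Lemma 3.4 applies.

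(ii) List $\xi_1$ exactly $d$ times and divide the other parameters into pairs. For each pair use the polynomial of Lemma 2.4. All ranks are at most $d$, and the decay is $d\,(4d(d-1)/3)^{(s-1)/2}$. Lemma 3.4 completes the proof. □

**Remark 4.** If each parameter occurs in only one entry of the data and the support is a box, the order $21s$ suffices under Assumption 3.1. With two entries per parameter, exponential orders occur, as Example 4.1 below shows. For $d\ge6$, the factor in (ii) is at least $(10/9)^{(s-1)/2}$. Hence $4^{s_2}$ in (i) cannot be replaced by a subexponential factor.

## 4. Empirical approximation

Let $P_N$ be the empirical measure of $N$ independent samples from $P$. The Ky Fan distance between two random variables is

$$\mathbb K(\mathcal X,\mathcal Y)=\inf\{\varepsilon\ge0:\mathbb P(|\mathcal X-\mathcal Y|>\varepsilon)\le\varepsilon\}.$$

For compact supports, [4, Proposition 4.5] gives $\mathbb K(v(P_N),v(P))=O(\sqrt{\log N/N})$. On $\mathbb R^s$, the exponent $1/2$ can drop to an exponentially small number, even for independent parameters with smooth densities.

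**Example 4.1.** Let $n\ge1$, $X=\{0\}$ and $\xi=(\xi_0,\dots,\xi_n)\in\mathbb R^{n+1}$. Let (3) be the problem whose dual is

$$\begin{aligned}\Phi(\xi)=\max\ \ &z_0\\ \text{s.t. }\ &-z_i\le1\quad(0\le i\le n+1),\qquad z_{n+1}\le1,\qquad z_0-\xi_0z_1\le1,\\ &z_i-\xi_iz_0\le1,\qquad\xi_iz_i-z_{i+1}\le1\quad(1\le i\le n).\end{aligned}$$

Thus $r=n+2$, $m=3n+4$ and $q=\mathbf 1$. All coefficients belong to $\{0,\pm1\}$, and each parameter occurs in at most two entries.

To verify Assumption 3.1, suppose that $W(\xi)^Tz\le0$. Then $z\ge0$ and $z_{n+1}=0$. If $z_0>0$, then $z_1>0$, and each inequality $z_i>0$ forces $\xi_i>0$ and $z_{i+1}>0$. This is impossible, so $z_0=0$ and hence $z=0$. Therefore $\mu_{pri}>0$, and also $\mu_{dual}\ge1$.

Put $\gamma=2^n$. For $R\ge1$, let $t_i=\frac12R^{-2^{i-1}}$ and

$$E_R=\{\xi:\xi_0\ge2R,\ t_i\le\xi_i\le2t_i\ \ (1\le i\le n)\}.$$

Since $t_{i+1}=2t_i^2$, the vector $z=2R^\gamma(1,t_1,\dots,t_{n+1})$ is dual feasible on $E_R$. Consequently,

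$$\Phi\ge2R^\gamma\ \text{ on }E_R,\qquad\prod_{i=1}^nt_i=2^{-n}R^{1-\gamma}.\tag{11}$$

In particular, the critical order is at least $2^n$.

**Theorem 4.2.** *Consider Example 4.1 with independent parameters.*

*(i) If they have Student's distribution with $\nu>1$ degrees of freedom, then $v(P)$ is finite and, for all large $N$,*

$$\mathbb K(v(P_N),v(P))\ge\delta N^{-(\nu-1)/(2^{n+1}+\nu-1)}.$$

*(ii) If they are standard normal, then $v(P)$ is finite and, for every $\varepsilon>0$, there is $C$ such that*

$$\mathbb P(|v(P_N)-v(P)|>\varepsilon)\ge\exp\big(-CN^{2^{1-n}}\big)\qquad(N\ge1).$$

*Proof.* Theorem 3.3, applied to point masses, gives $0\le\Phi(\xi)\le C\prod_{i=0}^n(1+|\xi_i|)^p$ for some $p$. This proves finiteness in (ii).

For (i) we need a second bound. Let $z$ be dual optimal, so that $z_0\ge0$, and put $M_i=\max\{1,z_i\}\ge|z_i|$. If $z_i>1$ with $1\le i\le n$, then $\xi_i>0$ and $z_i\le2M_{i+1}/\xi_i$. Since $M_{n+1}=1$, it follows that almost everywhere

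$$\Phi(\xi)\le1+2^n|\xi_0|\prod_{i=1}^n\max\{1,|\xi_i|^{-1}\}.$$

Take the geometric mean of the two bounds, with weight $\theta\in(0,1)$ on the first. The result is integrable when $1+\theta p<\nu$. Thus $v(P)$ is finite.

Let $Y_1,\dots,Y_N$ be the sampled costs, let $Y_i'$ be independent copies, and let $M$ be a median of $Y_1$. Lévy's inequality [16, Proposition 2.3] states that $\mathbb P(\max_i|Z_i|>t)\le2\mathbb P(|\sum_iZ_i|>t)$ for independent symmetric $Z_i$. Therefore

$$\begin{aligned}\mathbb P(|v(P_N)-v(P)|>\varepsilon)&\ge\tfrac12\,\mathbb P\Big(\Big|\sum_i(Y_i-Y_i')\Big|>2N\varepsilon\Big)\\ &\ge\tfrac14\,\mathbb P\big(\max_i|Y_i-Y_i'|>2N\varepsilon\big)\\ &\ge\tfrac1{16}\min\{1,\ N\,P(\Phi>2N\varepsilon+M)\}.\end{aligned}\tag{12}$$

The last step uses $\mathbb P(Y_i'\le M)\ge\frac12$ and $1-(1-t)^N\ge\frac12\min\{1,Nt\}$.

In case (i), (11) gives $P(E_R)\ge\delta R^{1-\gamma-\nu}$. Hence $P(\Phi>t)\ge\delta_0t^{-\alpha}$ for $t\ge1$, where $\delta_0>0$ and $\alpha=1+(\nu-1)/\gamma$. Put $\varepsilon=\delta_1N^{-(\alpha-1)/(\alpha+1)}$. For large $N$,

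$$N\,P(\Phi>2N\varepsilon+M)\ge\delta_0N(3N\varepsilon)^{-\alpha}=\delta_03^{-\alpha}\delta_1^{-\alpha-1}\varepsilon.$$

For a sufficiently small fixed $\delta_1$, the right-hand side of (12) exceeds $\varepsilon$ for all large $N$. The Ky Fan distance is then at least $\varepsilon$, which proves (i).

In case (ii), (11) gives $P(E_R)\ge\exp(-CR^2)$. Choose $R^\gamma=1+N\varepsilon+M$ and apply (12). □

**Remark 5.** Take $n=10$ and $\nu=7$. The recourse matrix has size $12\times34$, and $P$ has the six moments required in [4]. Nevertheless, the Ky Fan error is at least $\delta N^{-0.003}$ for large $N$.

## 5. Concluding remarks

For affine data, a polytope as first stage set and a polyhedral support, well-posedness alone gives Lipschitz stability of the optimal value in a Fortet–Mourier metric. Without a prescribed decay rate for the distance to ill-posedness, however, the orders five and six in [4] cannot be replaced by any constant. For $m>r\ge2$, Theorem 3.7 determines the necessary order up to a constant factor when either $r$ or $s$ is fixed. On boxes with fixed $s$, Theorem 3.8 does the same in terms of ranks.

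When the dimensions grow together, our upper and lower bounds have different exponential bases. The exact bases remain to be found, both in Theorem 3.7 and for the ratio $p^*_{box}(\rho)/\Pi(\rho)$. We have also not estimated the constant $L$ in (10), which depends on the numerical data.
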